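# Maximizing differences of fidelities on tensor products of unitary groups

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that the exact convex relaxation found by Gaubert, Qu and Sridharan for max-plus pruning on the unitary group extends to tensor products with any number of factors, when the inner product is replaced by the fidelity. The factors may be any compact phase-invariant sets of unit vectors for which the original relaxation is exact. We deduce a polynomial time algorithm when the factors are unitary groups or spheres, and an exact semidefinite formulation on a single special unitary group. With the inner product itself, the pruning problem on the special unitary group, which these authors left open, is shown to be NP-hard.

## 1. Introduction

**1.1. Main results.** Let $(\cdot|\cdot)$ be the Hermitian product of a finite-dimensional complex Hilbert space, and let $\langle\cdot,\cdot\rangle$ be its real part. Let $M$ be a nonempty compact set of unit vectors which is *phase-invariant*, that is, stable under multiplication by scalars of modulus one. We call $M$ *exact* if, for all $P_0,\dots,P_m\in M$ and $c_0,\dots,c_m\in\mathbb R$, the value of

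$$\max_{x\in M}\ \min_{1\le i\le m}\ \langle P_0-P_i,x\rangle+c_i-c_0 \tag{1}$$

does not change when $x$ is allowed to range over the convex hull of $M$. Gaubert, Qu and Sridharan [GQS16] proved that unit spheres are exact, and so is the unitary group $U(n)$, with $(Y|X)=\frac1n\operatorname{tr}(Y^*X)$.

Consider now a product $M=M_1\times\dots\times M_r$ of exact sets. For $x\in M$, let $\rho_x$ be the orthogonal projector on $x_1\otimes\dots\otimes x_r$. The *fidelity* is

$$F(y,x)=\prod_{j=1}^r|(y_j|x_j)|^2=\operatorname{tr}(\rho_y\rho_x).$$

Our main result, Theorem 2.1, states that for all $P_0,\dots,P_m\in M$ and all $c_0,\dots,c_m\in\mathbb R$, the non-convex problem

$$\max_{x\in M}\ \min_{1\le i\le m}\ F(P_0,x)-F(P_i,x)+c_i-c_0 \tag{2}$$

has the same value as its convex relaxation

$$\max_{\rho\in\operatorname{conv}\{\rho_x:\,x\in M\}}\ \min_{1\le i\le m}\ \operatorname{tr}\big((\rho_{P_0}-\rho_{P_i})\rho\big)+c_i-c_0 . \tag{3}$$

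There is no restriction on $m$, on $r$, or on the dimensions.

For spheres, the feasible set of (3) is the set of separable states. For one unitary group, it is the set of mixed-unitary channels. Both have NP-hard membership problems [Gur03, LW20], and the size of $\rho$ is exponential in $r$. Nevertheless, when every factor is a unitary group or a sphere and the data are rational, the value of (2) can be computed within $\varepsilon$ in time polynomial in the input size and in $\log(1/\varepsilon)$ (Theorem 3.1).

Since $F$ ignores phases, $U(n)$ may be replaced in (2) by the special unitary group $SU(n)$. For $r=1$ the problem is then a semidefinite program (Corollary 2.1). Compare this with

$$\max_{X\in SU(n)}\ \min_{1\le i\le m}\ \operatorname{Re}\operatorname{tr}\big((P_i-P_0)^*X\big)+c_i-c_0, \tag{4}$$

for which the existence of an exact convex relaxation is left open in [GQS16, Remark 2.2]. Theorem 4.1 shows that (4) is NP-hard when $n$ is part of the input, even to inverse polynomial accuracy. Unless P = NP, it therefore has no exact relaxation that can be built and solved in polynomial time.

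**1.2. Motivation from optimal control.** McEneaney's curse of dimensionality-free method [McE07] represents a value function as the minimum of basis functions $\phi_0,\dots,\phi_m$, one for each switching sequence. Their number grows exponentially with the number of time steps, so most must be discarded. The usual criterion [MDG08, GMQ11] is the importance metric, which for $\phi_0$ reads

$$\max_x\ \min_{1\le i\le m}\ \phi_i(x)-\phi_0(x).$$

In quantum gate synthesis [SGJM10, SMGJ14], the state lies in $SU(n)$ and the terminal penalty is the squared Frobenius distance to the identity. The importance metric is then (4). The algorithms of [SMGJ14, GQS14] drop the determinant constraint, and so compute an upper bound on it.

Our results show that the difficulty lies in the choice of penalty. Take instead the gate infidelity $1-F(I,X)$, which disregards the unobservable global phase. Since $F(I,UX)=F(U^*,X)$, the propagation works as before and produces, after scaling, basis functions $c_i-F(P_i,\cdot)$. Their importance metric is (2), so it can be computed on $SU(n)$ with no relaxation gap. Several factors appear when the same control drives $r$ non-interacting registers. The cost of computing the metric is then polynomial in $r$, although the dimension of the whole system is exponential in $r$.

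**1.3. Discussion of the results.** We prove the following domination property. For every base point $p\in M$ and every finitely supported random point $x\in M$, there is one point $z\in M$ such that

$$F(p,z)-F(y,z)\ \ge\ \mathbb E\big[F(p,x)-F(y,x)\big],\qquad\forall y\in M. \tag{5}$$

For two-point distributions, this says that the cost $1-F$ has nonnegative cross-curvature in the sense of Léger, Todeschi and Vialard [LTV24, Definition 1.1]. The role of this condition in hidden convexity was identified by Figalli, Kim and McCann [FKM11]. It is known to be preserved by *sums* of costs and by submersions [KM12, LTV24]. Here the kernels are *multiplied*, so correlations between the factors enter (5). We show that they are outweighed by a variance gain which exactness supplies in each factor. Example 2.1 shows that exactness does not pass to tensor products if the inner product is kept.

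Proposition 2.2 proves (5) also for Slater determinants, that is, on complex Grassmannians. For comparison, Nguyen [Ngu23] found cross-curvature of both signs for a reflector antenna cost on Grassmannians of higher rank. Hidden convexity of a different kind was established for the rotation group by Ramachandran, Shu and Wang [RSW23], who treat two-dimensional linear images and the projection on the strictly upper triangular entries.

The main argument uses [GQS16] as its starting point but not its smoothing technique. The passage from a channel to a single Kraus operator in Corollary 2.1 is in the spirit of [CAE19]. The hardness proof uses the standard encoding of 3-colourings by cube roots of unity.

**1.4. Summary of notation.** The product $(\cdot|\cdot)$ is linear in its second argument, and $|\cdot|$ is the associated norm. Orthogonality refers to $\langle\cdot,\cdot\rangle$. We set $B_j=\operatorname{conv}M_j$ and $B=B_1\times\dots\times B_r$, and extend $F$ to $B$ by the product formula. The convex hull of $U(n)$ is the set of contractions. For a single set $M$ and $p\in M$, the normal cone is

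$$C(p)=\{R:\ \langle R,y\rangle\le\langle R,p\rangle\ \text{ for all }y\in M\}.$$

As $-p\in M$, every $R\in C(p)$ satisfies $\langle R,p\rangle\ge0$. We write $\preccurlyeq$ for the semidefinite order, $\|\cdot\|_F$ for the unnormalized Frobenius norm, and $E_{jk}$ for the matrix units. Random points are finitely supported. A complex number is *rational* if its real and imaginary parts are.

## 2. Maximizing differences of fidelities over a tensor product

This section leads to Theorem 2.1. The first two lemmas concern a single factor.

**Lemma 2.1.** *A compact phase-invariant set $M$ of unit vectors is exact if and only if, for all $p\in M$ and $\xi\in\operatorname{conv}M$, there is $z\in M$ with $z-\xi\in C(p)$.*

*Proof.* With $P_0=p$, such a point $z$ is at least as good as $\xi$ for every affine function in (1). Conversely, let $M$ be exact and $P_1,\dots,P_m\in M$. Take $P_0=p$, $c_0=0$ and $c_i=-\langle p-P_i,\xi\rangle$. The relaxed value is nonnegative, so some $z\in M$ satisfies $\langle p-P_i,z-\xi\rangle\ge0$ for all $i$. We conclude by compactness. □

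The next lemma makes the point $z$ explicit in the cases covered by [GQS16].

**Lemma 2.2.** *For a unit sphere, $C(p)=\mathbb R_+p$. For $U(n)$, the cone $C(I)$ is the positive semidefinite cone. If $H+K$ is a contraction, with $H$ Hermitian and $K$ skew-Hermitian, then $H\preccurlyeq(I+K^2)^{1/2}$, and $(I+K^2)^{1/2}+K$ is unitary.*

*Proof.* The first assertion is clear. A matrix lies in $C(I)$ exactly when the real part of its trace equals its trace norm, that is, when it is positive semidefinite. For $X=H+K$, we have $H^2-K^2=\frac12(X^*X+XX^*)\preccurlyeq I$. Operator monotonicity of the square root gives $H\preccurlyeq(H^2)^{1/2}\preccurlyeq(I+K^2)^{1/2}$. The last assertion holds because the two summands commute. □

We next compare products with sums. For $A,A'\in\mathbb R_+^r$, put

$$\Lambda(A,A')=\tfrac34\sum_jA_j\sum_jA'_j-\tfrac12\sum_jA_jA'_j .$$

This bilinear form has nonnegative coefficients.

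**Lemma 2.3.** *Let $A,A'\in\mathbb R_+^r$, and let $L$ be the smaller of $\frac12\sum_jA_j\sum_jA_j'$ and $\Lambda(A,A')$.*

*(i) If $b\in\mathbb R^r$ and $b_j^2\le A_jA'_j$ for all $j$, then*
$$\prod_j(1+b_j)^2\ge1+2\sum_jb_j-L.$$

*(ii) If $s\in[0,1]^r$, $t\in\mathbb R^r$, $(t_j-s_j)^2\le A_j$ and $A_j'=2s_j^2$ for all $j$, then*
$$\prod_j(1+t_j^2-s_j^2)\ge1+\sum_j(t_j^2-s_j^2)-L .$$

*Proof.* The number $\Lambda(A,A')$ is the average of

$$\tfrac12\sum_jA_j\sum_jA'_j\qquad\text{and}\qquad\sum_{j\ne l}A_jA'_l. \tag{6}$$

So it suffices to bound the loss by each of these. For $b\in\mathbb R^r$, let $u$ and $v$ be the sums of the positive and negative parts of its entries. Then

$$\prod_j|1+b_j|\ge(1+u)(1-v)=1+\sum_jb_j-uv. \tag{7}$$

Indeed, this follows from the Weierstrass product inequalities if $v\le1$, and is trivial otherwise.

(i) By (7) and $a^2\ge2a-1$, the loss is at most $2uv$. This is at most $\frac12(\sum_j|b_j|)^2$, and at most $\sum_{j\ne l}|b_jb_l|$. The Cauchy–Schwarz inequality and $|b_jb_l|\le\frac12(A_jA'_l+A_lA'_j)$ give the bounds (6).

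(ii) Apply (7) to $b_j=t_j^2-s_j^2\ge-1$. Let $t_+,s_+,\varrho_+$ be the Euclidean norms of $t,s,t-s$ restricted to the indices with $b_j\ge0$. Define $t_-,s_-,\varrho_-$ with the other indices. Then

$$uv=(t_+^2-s_+^2)(s_-^2-t_-^2)\le(t_+s_--s_+t_-)^2\le(\varrho_+s_-+\varrho_-s_+)^2 .$$

The last square is at most $(\varrho_+^2+\varrho_-^2)(s_+^2+s_-^2)$, and at most $2(\varrho_+^2s_-^2+\varrho_-^2s_+^2)$. This again gives (6). □

We return to the product $M$. Fix $p,z\in M$ with $h_j:=\langle p_j,z_j\rangle>0$, and put

$$s_j=\sqrt{1-h_j^2},\qquad\sigma=\sum_js_j^2,\qquad C_j=C(p_j).$$

Let $\int$ denote integration in $x$ against a finitely supported nonnegative measure on $B$, whose atoms satisfy $\langle p_j,x_j\rangle>0$ for all $j$. Define

$$g_j=\frac{h_j}{\langle p_j,x_j\rangle},\qquad\Delta_j=g_jx_j-z_j,\qquad\theta_j=1-\int(g_j-1),\qquad R_j=z_j-\int\Delta_j-\theta_jp_j .$$

Thus $\Delta_j\perp p_j$ and $\langle R_j,p_j\rangle=h_j-\theta_j$. In the next two statements we assume that

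$$\sigma<1,\qquad\int\Big(\prod_jg_j^2-1\Big)\le1,\qquad\theta_j\ge0\ \text{ and }\ R_j\in C_j\ \text{ for all }j. \tag{8}$$

Write $z_j=h_jp_j+s_je_j$, where $e_j$ is a unit vector orthogonal to $p_j$, or $e_j=0$ if $s_j=0$. Set

$$t_j=\langle e_j,g_jx_j\rangle,\qquad d_j=g_j^2-h_j^2-t_j^2,\qquad\omega_j=(t_j-s_j)^2+\frac{d_j}{h_j^2},\qquad V_j=\int\omega_j .$$

Since $|x_j|\le1$, we have $d_j\ge0$ and $|\Delta_j|^2\le(t_j-s_j)^2+d_j$. Moreover $\langle z_j,\Delta_j\rangle=s_j(t_j-s_j)$. Hence

$$|\Delta_j|^2-\langle z_j,\Delta_j\rangle^2\le h_j^2\,\omega_j. \tag{9}$$

**Lemma 2.4.** *Under (8), there are numbers $\mu_1,\dots,\mu_r$ such that*

$$\sum_j\mu_j<\tfrac43,\qquad 2s_j^2+h_jV_j\le\mu_j,\qquad\theta_j\ge1-\tfrac12\mu_j .$$

*In particular, $\sigma<2/3$ and $\theta_j>1/3$.*

*Proof.* Put $\ell_j=2\int\langle z_j,\Delta_j\rangle$ and $q_j=\ell_j+V_j$. Let $\ell,V,q$ be the corresponding sums over $j$.

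We have $g_j^2=(1+t_j^2-s_j^2)+d_j$, where the bracket is at least $h_j^2$. Expanding the product gives

$$\prod_jg_j^2\ge\prod_j(1+t_j^2-s_j^2)+\sum_jd_j\prod_{l\ne j}h_l^2 .$$

Apply Lemma 2.3(ii) with $A_j=(t_j-s_j)^2$, and use $\prod_lh_l^2\ge1-\sigma$. We get

$$\prod_jg_j^2-1\ge2\sum_js_j(t_j-s_j)+(1-\sigma)\sum_j\omega_j .$$

Integration yields

$$\ell+(1-\sigma)V\le1. \tag{10}$$

Next, $2(g_j-1)\le g_j^2-1\le2s_j(t_j-s_j)+\omega_j$, so that

$$\theta_j\ge1-q_j/2. \tag{11}$$

Put $k_j=1-h_j$. The inequality $\langle R_j,z_j\rangle\le\langle R_j,p_j\rangle$ reads

$$\ell_j\ge2k_j(1+\theta_j). \tag{12}$$

As $\theta_j\ge0$, this gives $\ell_j\ge2k_j\ge s_j^2$. Then (10) gives $\ell\le1$ and $V\le1$, so $q\le2$.

Since $2s_j^2=4k_j-2k_j^2$, inequalities (11) and (12) imply

$$2s_j^2\le\ell_j+k_j(q_j-2k_j). \tag{13}$$

The last term is at most $q_j^2/8$, whence $2\sigma\le\ell+q^2/8$. By (10),

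$$q\le1+\sigma V\le1+\tfrac12\Big(\ell+\frac{q^2}8\Big)(q-\ell)\le1+\tfrac18\Big(q+\frac{q^2}8\Big)^2. \tag{14}$$

The right-hand side is convex in $q\ge0$. At $q=9/7$ it is less than $41/32<9/7$, and at $q=2$ it equals $57/32<2$. Hence $q<9/7$, and $q^2/8<3/14$.

Define $\mu_j=q_j+\ell_j^2/8$. The bound on $\theta_j$ follows from (11). By (13),

$$2s_j^2+h_jV_j\le q_j+k_j(\ell_j-2k_j)\le\mu_j .$$

Finally, (14) gives

$$\sum_j\mu_j\le1+\tfrac12\big(\ell+\tfrac3{14}\big)\big(\tfrac97-\ell\big)+\frac{\ell^2}8=1+\frac{27}{196}+\frac{15}{28}\ell-\frac38\ell^2\le\frac{521}{392}<\frac43.\qquad\square$$

**Proposition 2.1.** *Assume (8). Let $y\in M$ satisfy $\langle z_j,y_j\rangle>0$ for all $j$, and set*

$$g'_j=\frac{h_j}{\langle z_j,y_j\rangle},\qquad\eta_j=g'_jy_j-p_j,\qquad b_j=\frac{\langle\eta_j,\Delta_j\rangle}{h_j}.$$

*Then $G=\prod_j(g_j')^2$ and $\Pi=\prod_j(1+b_j)^2$ satisfy*

$$G-1+\int(\Pi-1)\ge0. \tag{15}$$

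*Proof.* Note that $\eta_j\perp z_j$. Put $A_j=|\eta_j|^2/h_j$ and

$$\kappa_j=(g'_j)^2-1=2\langle p_j,\eta_j\rangle+|\eta_j|^2 .$$

The inequality $\langle R_j,g'_jy_j\rangle\le g'_j\langle R_j,p_j\rangle$ reads

$$h_j\int b_j+\theta_j\langle p_j,\eta_j\rangle+(h_j-\theta_j)(g'_j-1)\ge0 .$$

Here $h_j-\theta_j=\langle R_j,p_j\rangle\ge0$ and $2(g'_j-1)\le\kappa_j$. Therefore

$$\kappa_j+2\int b_j\ge\theta_jA_j. \tag{16}$$

It remains to bound the interaction between the factors. By (9) and $\eta_j\perp z_j$, we have $b_j^2\le A_jh_j\omega_j$. Lemma 2.3(i) and the bilinearity of $\Lambda$ give

$$\int(\Pi-1)\ge2\sum_j\int b_j-\Lambda\big(A,(h_jV_j)_j\big).$$

The vector $p_j-h_jz_j$ is orthogonal to $z_j$ and has norm $s_j$. So $t'_j=|p_j-h_jz_j+\eta_j|$ satisfies $\kappa_j=(t'_j)^2-s_j^2$ and $(t'_j-s_j)^2\le|\eta_j|^2\le A_j$. By Lemma 2.3(ii),

$$G-1\ge\sum_j\kappa_j-\Lambda\big(A,(2s_j^2)_j\big).$$

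Add these two bounds, and use (16) and Lemma 2.4. The left-hand side of (15) is at least

$$\sum_j\theta_jA_j-\Lambda(A,\mu)=\sum_jA_j\Big(\theta_j+\tfrac12\mu_j-\tfrac34\sum_l\mu_l\Big)\ge0.\qquad\square$$

**Theorem 2.1.** *Let $M_1,\dots,M_r$ be exact, compact, phase-invariant sets of unit vectors. For every $p\in M$ and every random point $x\in B$, there is $z\in M$ satisfying (5). Consequently, Problems (2) and (3) have the same value, and (3) has an optimal solution of the form $\rho_z$.*

*Proof.* Changing phases, we may assume that $(p_j|x_j)\ge0$. Replace $x_j$ by $(1-2\varepsilon)x_j+\varepsilon p_j\in B_j$. By compactness of $M$, it suffices to treat this perturbed point and let $\varepsilon\to0$. So we assume that $(p_j|x_j)>0$ and $|x_j|<1$.

Put $a=\mathbb EF(p,x)>0$, and let $\mathbb E_*f=\mathbb E[F(p,x)f]/a$. Define

$$\xi_j=\mathbb E_*\frac{x_j}{\langle p_j,x_j\rangle},\qquad\gamma_j=\mathbb E_*\frac1{\langle p_j,x_j\rangle}.$$

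*Step 1: a path of candidates.* For $0\le\alpha\le1/\gamma_j$, the point $\xi_j(\alpha)=\alpha\xi_j+(1-\alpha\gamma_j)p_j$ lies in $B_j$. Let

$$\bar h_j(\alpha)=\max\{\langle p_j,\zeta\rangle:\ \zeta\in B_j,\ \zeta-\xi_j(\alpha)\in C_j\}.$$

By Lemma 2.1 applied to a maximizer, the maximum is attained in $M_j$. The function $\bar h_j$ is concave and upper semicontinuous on an interval, hence continuous. It is nonincreasing, since $\bar h_j\le1=\bar h_j(0)$.

At $\alpha=1/\gamma_j$, we have $|\xi_j(\alpha)|<1$. A maximizer $\zeta\in M_j$ therefore satisfies

$$\langle p_j,\zeta\rangle-1/\gamma_j\ge\langle\zeta,\zeta-\xi_j(\alpha)\rangle>0 .$$

It follows that $\alpha\mapsto\alpha/\bar h_j(\alpha)$ is an increasing homeomorphism from $[0,1/\gamma_j]$ onto an interval $[0,\lambda_j]$ with $0<\lambda_j<1$.

For $0\le\lambda\le\min_j\lambda_j$, let $\alpha_j$ be the preimage of $\lambda$, and choose a corresponding maximizer $z_j\in M_j$. Then $h_j=\langle p_j,z_j\rangle>0$ depends continuously on $\lambda$, and $\alpha_j=\lambda h_j$. We use the preceding notation with

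$$\int=\frac\lambda{1-\lambda}\,\mathbb E_*,\qquad\beta=\frac\lambda a\prod_jh_j^2 .$$

Direct substitution gives

$$\theta_j=\frac{1-\alpha_j\gamma_j}{1-\lambda}\ge0,\qquad R_j=\frac{z_j-\xi_j(\alpha_j)}{1-\lambda}\in C_j,\qquad\int\Big(\prod_jg_j^2-1\Big)=\frac{\beta-\lambda}{1-\lambda}.$$

Thus (8) holds whenever $\beta\le1$ and $\sigma<1$.

*Step 2: choice of $\lambda$.* Both $\beta$ and $\sigma$ are continuous and vanish at $\lambda=0$. Let $\lambda^*\le\min_j\lambda_j$ be the largest number such that $\beta\le1$ and $\sigma\le2/3$ on $[0,\lambda^*]$. At $\lambda^*$, Lemma 2.4 gives $\sigma<2/3$ and $\theta_j>0$. The latter means that $\lambda^*<\lambda_j$. By maximality, $\beta=1$ at $\lambda^*$. We fix the least $\lambda$ at which $\beta=1$. Then (8) holds, $\sigma<2/3$, and $a=\lambda\Gamma$, where $\Gamma=\prod_jh_j^2$.

*Step 3: domination.* We have $F(p,z)\ge\Gamma\ge a$, so (5) holds when $F(y,z)=0$. Otherwise, change phases so that $(z_j|y_j)>0$. Then $F(y,z)=\Gamma/G$. Also

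$$\langle g'_jy_j,g_jx_j\rangle=\langle p_j+\eta_j,z_j+\Delta_j\rangle=h_j(1+b_j),$$

which implies $F(y,x)\ge F(p,x)\Pi/G$. The left-hand side of (5) minus its right-hand side is therefore at least

$$\Gamma\Big(1-\frac1G\Big)-\lambda\Gamma\Big(1-\frac{\mathbb E_*\Pi}G\Big)=\frac{(1-\lambda)\Gamma}{G}\Big(G-1+\int(\Pi-1)\Big). \tag{17}$$

This is nonnegative by Proposition 2.1.

Finally, write an optimal solution of (3) as $\mathbb E\rho_x$, and apply (5) with $p=P_0$ and $y=P_i$. □

For unitary groups, the feasible set can be enlarged further. A *channel* is a map $\Phi(\cdot)=\sum_\alpha L_\alpha(\cdot)L_\alpha^*$ with $\sum_\alpha L_\alpha^*L_\alpha=I$. Its fidelity with a unitary matrix $y$ is $F(y,\Phi)=\sum_\alpha|(y|L_\alpha)|^2$. This is affine in $\Phi$ and multiplicative under tensor products.

**Corollary 2.1.** *Let $M_j=U(n_j)$ for all $j$. The value of (2) is the same whether the maximum is taken over $\prod_jSU(n_j)$ or over all convex combinations of product channels $\Phi_1\otimes\dots\otimes\Phi_r$. For $r=1$, it is the value of the semidefinite program*

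$$\max_{J}\ \min_{1\le i\le m}\ \frac{v_0^*Jv_0-v_i^*Jv_i}{n^2}+c_i-c_0,\qquad J\succcurlyeq0,\quad\sum_kJ_{(k,l),(k,l')}=\delta_{ll'},$$

*where $v_i\in\mathbb C^{n^2}$ lists the entries of $P_i$.*

*Proof.* Put $p=P_0$, and let $L_\alpha$ be Kraus operators of $\Phi_j$. Choose a unit vector $(u_\alpha)$ such that $x_j=\sum_\alpha u_\alpha L_\alpha$ satisfies $|(p_j|x_j)|^2=F(p_j,\Phi_j)$. By the Cauchy–Schwarz inequality, $x_j$ is a contraction, and $|(y_j|x_j)|^2\le F(y_j,\Phi_j)$ for all $y_j$. So a mixture of product channels may be replaced by a random point of $B$ without decreasing the objective. Apply Theorem 2.1, and change phases to make each $\det z_j$ equal to $1$. The last assertion is Choi's description of channels [Cho75]. □

*Example 2.1.* Theorem 2.1 fails if the inner product is kept: the set of unit product vectors of $(\mathbb C^2)^{\otimes3}$ is not exact. Let $f_0,f_1$ be an orthonormal basis, let $h=\sqrt{1-s^2}$ with $s>0$ small, and take

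$$p=f_0^{\otimes3},\qquad\xi=\tfrac12\sum_\pm(hf_0\pm sf_1)^{\otimes3},\qquad y=(hf_0+\mathrm isf_1)^{\otimes3}.$$

Suppose that $z$ is a unit product vector with $z-\xi\in C(p)$. Then $z-\xi$ is orthogonal to the tangent space at $p$, and $\langle p,z\rangle\ge h^3$. This forces $z=p$. But

$$\langle p-\xi,p-y\rangle=(1-h^3)^2-3h^2s^4=-\tfrac34s^4+O(s^6)<0 .$$

The sign of the fidelities in (2) also matters. On the sphere of $\mathbb C^3$, let $P_1,\dots,P_6$ be the eigenvectors of the three Pauli matrices in the complex plane orthogonal to $P_0$. Then $\min_iF(P_i,x)-F(P_0,x)<1/2$ for every unit vector $x$, whereas the maximally mixed state on that plane gives $1/2$.

We close the section with a variation, in which the tensor product is antisymmetrized.

**Proposition 2.2.** *Let $M$ be the set of $k$-dimensional subspaces of $\mathbb C^n$, and let $F(y,x)=|\det(Y^*X)|^2$, where $X,Y$ are orthonormal frames of $x,y$. For every $p\in M$ and every random point $x\in M$, some $z\in M$ satisfies (5). Hence (2) and (3) have the same value, when $\rho_x$ is the projector on the exterior product of the columns of $X$.*

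*Proof.* In this proof, $\langle\cdot,\cdot\rangle$ is the unnormalized real Frobenius product. Let $S,\Delta,\eta$ be matrices of the same size, with $S$ a contraction, and put $\sigma=\|S\|_F^2$. Then

$$\det\big(I+(S+\Delta)^*(S+\Delta)-S^*S\big)\ge1+2\langle S,\Delta\rangle+(1-\sigma)\|\Delta\|_F^2, \tag{18}$$

$$|\det(I+\eta^*\Delta)|^2\ge1+2\langle\eta,\Delta\rangle-\tfrac12\|\eta\|_F^2\|\Delta\|_F^2. \tag{19}$$

For (18), diagonalize the Hermitian matrix, and apply Lemma 2.3(ii) to the column norms of $S$ and $S+\Delta$ in the resulting basis. For (19), triangularize $\eta^*\Delta$ unitarily, and apply Lemma 2.3(i) to the real parts of its diagonal entries.

By perturbation, we may assume that $x$ is the range of $\binom It$, where $t$ is a random matrix and $t=0$ corresponds to $p$. We may also assume that $t$ is not constant. Define $a$, $\mathbb E_*$ and $\int$ as in the proof of Theorem 2.1, for $0\le\lambda<1$. Let $z$ correspond to $\tau=\lambda\mathbb E_*t$, and set

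$$D=(I+\tau\tau^*)^{-1/2},\qquad S=D\tau,\qquad\Delta=D(t-\tau),\qquad V=\int\|\Delta\|_F^2 .$$

Put $\Gamma=F(p,z)$ and $\beta=\lambda\Gamma/a$. Then $\int\Delta=S$, and

$$\Gamma/F(p,x)=\det\big(D(I+tt^*)D\big)=\det\big(I+(S+\Delta)(S+\Delta)^*-SS^*\big).$$

As long as $\beta\le1$, inequality (18) for the adjoint matrices gives $2\sigma+(1-\sigma)V\le1$. By continuity from $\lambda=0$, we keep $\sigma\le1/2$ and $V\le1$. Since $V\to\infty$ as $\lambda\to1$, there is $\lambda<1$ at which $\beta=1$ and these two bounds hold.

As before, (5) is clear if $F(y,z)=0$. Otherwise, $y$ has a frame $Y$, not necessarily orthonormal, with $Y^*\binom I\tau=I$. Write it as $Y=\binom{I-S^*\eta}{D\eta}$, and put

$$G=\det(Y^*Y)=\det\big(I+(S-\eta)^*(S-\eta)-S^*S\big),\qquad\Pi=|\det(I+\eta^*\Delta)|^2 .$$

Then $F(y,z)=\Gamma/G$ and $F(y,x)=F(p,x)\Pi/G$. By (18) and (19),

$$G-1+\int(\Pi-1)\ge(1-\sigma-V/2)\|\eta\|_F^2\ge0 .$$

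Identity (17) completes the proof. □

## 3. Solving the problem in polynomial time

In this section every factor is a unitary group or a unit sphere. We show that the point $z$ of Theorem 2.1 depends on only a few linear statistics of $x$. This gives a small convex program.

Put $p=P_0$. After left multiplication, we may assume that $p_j=I$ in each unitary factor. For such a factor, let $T_j$ be the space of traceless skew-Hermitian matrices. For a sphere, let $T_j=\{t:(p_j|t)=0\}$. Let $\pi_j$ be the orthogonal projection on $T_j$, and let $\|\cdot\|_j$ be the norm with unit ball $B_j$. For $t\in T_j$, define

$$N_j(t)=\min\{\|X\|_j:\ (p_j|X)=1,\ \pi_jX=t\}.$$

This function is convex and 1-Lipschitz for $\|\cdot\|_j$. We evaluate it, and define a point $Z_j(t)\in M_j$, as follows.

- For a sphere, $N_j(t)=\sqrt{1+|t|^2}$. We put $Z_j(t)=(p_j+t)/N_j(t)$.
- For $U(n)$, Lemma 2.2 shows that $N_j(t)$ is the least $N\ge\|t\|_j$ with $\operatorname{tr}(N^2I+t^2)^{1/2}\ge n$. For this $N$, we put $Z_j(t)=\big((N^2I+t^2)^{1/2}+t\big)/N$.

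In both cases $N_j$ is even, and $1\le N_j(t)\le(1+\|t\|_j^2)^{1/2}$. For $w\in\prod_jT_j$, let

$$\psi_w(\kappa)=\prod_jN_j(\kappa w_j)-\sqrt\kappa,\qquad\kappa\ge0 .$$

A product of nonnegative nondecreasing convex functions is convex. Hence $\psi_w$ is strictly convex. It is positive on $[0,1)$.

Finally, for $x\in B$, set

$$\mathbf w(x)_j=\pi_j\big((x_j|p_j)x_j\big)\prod_{l\ne j}|(p_l|x_l)|^2,\qquad\mathcal W=\operatorname{conv}\mathbf w(B).$$

The map $\mathbf w$ is unaffected by changes of phase.

**Lemma 3.1.** *A point $w$ lies in $\mathcal W$ if and only if $\psi_w$ has a root. In that case, the least root $\kappa(w)$ lies in $[1,3]$. The point $z(w)=(Z_j(\kappa(w)w_j))_j$ satisfies $\mathbf w(z(w))=w$, and it satisfies (5) for every random $x\in B$ with $\mathbb E\mathbf w(x)=w$.*

*Proof.* If $\psi_w(\kappa)=0$, take minimizers $X_j$ in the definition of $N_j(\kappa w_j)$. The point $x=(X_j/\|X_j\|_j)_j$ lies in $B$, and $\mathbf w(x)=w$.

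Conversely, let $w=\mathbb E\mathbf w(x)$. Suppose first that $(p_j|x_j)>0$ and $|x_j|<1$, and follow the proof of Theorem 2.1. We have $w_j=a\pi_j\xi_j$. Put $\kappa=\lambda/a$. Adding an element of $C_j$ does not change the projection on $T_j$, so $\pi_jz_j=h_j\kappa w_j$. Lemma 2.2 identifies the maximizer in Step 1 and gives

$$1/h_j=N_j(\kappa w_j),\qquad z_j=Z_j(\kappa w_j).$$

Thus $\beta=\kappa/\prod_jN_j(\kappa w_j)^2$, and Step 2 selects the least root of $\psi_w$. At that root, $\mathbf w(z)=w$ and $\kappa=1/\Gamma\le1/(1-\sigma)<3$.

For general $x$, use the perturbation from the proof of Theorem 2.1. A subsequence of the least roots converges to a root $\kappa\in[1,3]$ of $\psi_w$, and $\psi_w\ge0$ on $[0,\kappa]$. By strict convexity, $\kappa$ is the least root. The other assertions pass to the limit. □

**Theorem 3.1.** *Suppose that every $M_j$ is a unitary group or a unit sphere. Then*

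$$f(w)=\min_{1\le i\le m}F(P_0,z(w))-F(P_i,z(w))+c_i-c_0$$

*is concave on $\mathcal W$, and its maximum is the value of (2). If the data are rational and are given factor by factor, this value can be computed within $\varepsilon$ in time polynomial in the input size and in $\log(1/\varepsilon)$.*

*Proof.* To prove concavity, apply Lemma 3.1 to a random point with values $z(w)$ and $z(w')$. Applying it to a constant point $x\in M$ shows that $z(\mathbf w(x))$ is at least as good as $x$ in (2). So the two maxima agree.

For the algorithm, we use the following result [GLS88, Section 4.3]. Given a convex body with known inner and outer balls and a weak membership oracle, a linear function can be maximized within $\varepsilon$ in time polynomial in the dimension, the encoding length of these data, and $\log(1/\varepsilon)$. A weak membership oracle must assert either that a given point is close to the body or that it is close to its complement.

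Let $c_*=\min_i(c_i-c_0)$, so that $|f-c_*|\le1$. We apply this result to

$$\mathcal K=\{(w,\gamma):\ w\in\mathcal W,\ c_*-3\le\gamma\le f(w)\}.$$

Points of $\mathcal W$ satisfy $\|w_j\|_j\le1$. If $\|w_j\|_j\le1/(4r)$ for all $j$, then $\psi_w(2)\le e^{1/8}-\sqrt2<0$, so $w\in\mathcal W$. This provides the two balls.

It remains to build the oracle. Each $N_j$ can be evaluated by an eigenvalue computation and bisection. For $\|w_j\|_j\le2$, the function $\psi_w$ has Lipschitz constant $2^{O(r)}$ on $[1,6]$. It can therefore be minimized there to any number of bits in polynomial time.

Let $0<\delta\le1/2$. If $w=(1-\delta)w'$ with $w'\in\mathcal W$, then

$$\psi_w\Big(\frac{\kappa(w')}{1-\delta}\Big)=\sqrt{\kappa(w')}\,\big(1-(1-\delta)^{-1/2}\big)\le-\delta/2 .$$

So we can either certify that $w\notin(1-\delta)\mathcal W$, or find $\kappa'\le6$ with $\psi_w(\kappa')\le-\delta/4$. In the first case, $(w,\gamma)$ is within $2\delta|w|$ of the complement of $\mathcal K$. In the second case, $w\in\mathcal W$, and convexity gives

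$$|\psi_w(\kappa)|\ge\frac\delta{24}\,|\kappa-\kappa(w)|,\qquad 0\le\kappa\le\kappa' .$$

Bisection with approximate function values then locates $\kappa(w)$ in polynomial time. The matrix square root is $\frac12$-Hölder, so $z(w)$ and $f(w)$ can also be evaluated to any number of bits. Comparing $\gamma$ with $c_*-3$ and $f(w)$ completes the oracle. □

## 4. Maximizing concave piecewise affine functions over the special unitary group

We now turn to (4). The reduction forces $X$ to have an eigenvalue near $-1$, and encodes a colouring in the corresponding eigenvector.

Consider a graph with $d$ vertices and edges in total. Index the standard basis $(f_l)$ of $\mathbb C^d$ by these objects. Let $\mathcal A$ consist of the following unit vectors $a$, with thresholds $\gamma_a$:

- $a=f_l$, with $\gamma_a=1/d$, for every $l$;
- $a=(f_j+f_k+f_{jk})/\sqrt3$, with $\gamma_a=0$, for every edge $jk$.

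**Lemma 4.1.** *If the graph is 3-colourable, some unit vector $v$ satisfies $|a^*v|^2\le\gamma_a$ for all $a\in\mathcal A$. Conversely, suppose that $d$ is large enough, and that some $v$ satisfies $|v|^2\ge1-d^{-4}$ and $|a^*v|^2\le\gamma_a+d^{-4}$ for all $a\in\mathcal A$. Then the graph is 3-colourable.*

*Proof.* Use the cube roots of unity as colours, give each edge the colour missing from its endpoints, and divide by $\sqrt d$. This proves the first assertion.

Conversely, put $u=\sqrt d\,v$. The hypotheses give $|u_l|^2=1+O(d^{-2})$ and $|u_j+u_k+u_{jk}|=O(d^{-3/2})$. Hence $\arg(u_k/u_j)=\pm2\pi/3+O(d^{-3/2})$ on every oriented edge. Around a simple cycle, the errors add up to $O(d^{-1/2})$, so the signs add up to $0$ modulo $3$. They are therefore the differences of a colouring by $\mathbb Z/3\mathbb Z$, which is proper. □

**Theorem 4.1.** *Given $n$, rational matrices $P_0,\dots,P_m\in SU(n)$ and rational numbers $c_0,\dots,c_m$, it is NP-hard to distinguish whether the value of (4) is nonnegative or less than $-n^{-20}$.*

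*Proof.* We reduce from 3-colourability. Adding isolated vertices, we may assume that $d$ is even and large. Put

$$n=d+4,\qquad\delta=n^{-10},\qquad K_0=\operatorname{diag}(\mathrm i,\mathrm i,\mathrm i,-\mathrm i,0,\dots,0).$$

Identify $\mathbb C^d$ with the span of the last $d$ coordinates. Take $P_0=-I$, and take the other $P_i$ of the form $-Q$ with $Q\in SU(n)$. The affine functions in (4) are then $\operatorname{Re}\operatorname{tr}((I-Q)^*X)$ plus constants of our choice. Write $X=H+K$, with $H$ Hermitian and $K$ skew-Hermitian. We use two families of functions.

For the first, let $S$ range over the matrices

$$\pm(E_{jk}-E_{kj}),\qquad\pm\mathrm i(E_{jk}+E_{kj}),\qquad\pm\mathrm i(E_{jj}-E_{kk}),\qquad j<k .$$

Since $S^3=-S$, the matrix

$$Q=I+\frac{2\delta}{1+\delta^2}(S+\delta S^2)=\exp(2\arctan(\delta)S)$$

is a rational element of $SU(n)$. With a suitable rational constant, the corresponding function is

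$$\frac{2\delta}{1+\delta^2}\Big(2\delta-\delta\operatorname{Re}\operatorname{tr}(S^2X)-\operatorname{Re}\operatorname{tr}\big(S^*(K-K_0)\big)\Big). \tag{20}$$

Note that $|\operatorname{tr}(S^2X)|\le2$.

For the second family, take $Q=I-2E_{11}-2aa^*$ with $a\in\mathcal A$. This is also a rational element of $SU(n)$, and it gives the function

$$2H_{11}+2a^*Ha-2+4\gamma_a. \tag{21}$$

Suppose that the graph is 3-colourable, and take $v$ from Lemma 4.1. The matrix

$$X=\operatorname{diag}(\mathrm i,\mathrm i,\mathrm i,-\mathrm i)\oplus(I-2vv^*)$$

lies in $SU(n)$ and has $K=K_0$. All the functions (20) and (21) are nonnegative at $X$.

Conversely, suppose that they are all at least $-\delta^2$ at some $X\in SU(n)$. By (20), we have $\operatorname{Re}\operatorname{tr}(S^*(K-K_0))\le5\delta$ for every $S$. This bounds by $5\delta$ the off-diagonal entries of $K-K_0$ and the differences between its diagonal entries. Moreover,

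$$\operatorname{Im}(K-K_0)_{11}\le0\le\operatorname{Im}(K-K_0)_{44}.$$

So all entries have modulus at most $5\delta$, and the operator norm of $K-K_0$ is at most $\epsilon:=5n^{-9}$.

By Weyl's inequality, the imaginary parts of the eigenvalues of $X$ are within $\epsilon$ of $1,1,1,-1,0,\dots,0$. The eigenvalues are thus within $\sqrt{2\epsilon}$ of $\mathrm i,\mathrm i,\mathrm i,-\mathrm i,\pm1,\dots,\pm1$. The first four of these numbers have product $-1$, whereas $\det X=1$. Hence at least one of the signs is negative.

Let $v$ be a unit eigenvector for that eigenvalue. Then

$$|Kv|\le\epsilon,\qquad H\preccurlyeq I-(2-\epsilon^2)vv^* .$$

The first four coordinates of $v$ have norm $|K_0v|\le2\epsilon$. Also $|H_{11}|\le\sqrt{2\epsilon}$, since $|K_{11}|\ge1-\epsilon$. Now (21) gives $|a^*v|^2\le\gamma_a+O(n^{-9/2})$ for all $a\in\mathcal A$. Lemma 4.1, applied to the last $d$ coordinates of $v$, shows that the graph is 3-colourable. □

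In the real analogue, the answer depends on the parity of $n$.

**Theorem 4.2.** *Consider (4) with $X$ and all the $P_i$ in $SO(n)$. For even $n$, its relaxation to real contractions is exact. For odd $n$, taken as part of the input, the conclusion of Theorem 4.1 holds.*

*Proof.* We may assume that $P_0=I$. Put $Y=-X$, so that the affine functions are $\operatorname{tr}((I-P_i)^\top Y)$ plus constants, and $\det Y=(-1)^n$.

Let $n$ be even. By Lemma 2.2, a real contraction $H+K$ can be replaced by $(I+K^2)^{1/2}+K$ without decreasing any of these functions. This matrix is orthogonal. Deforming $K$ to zero shows that its determinant is $1$.

For the odd case, let $\mathbb R^n=\mathbb C^d\oplus\mathbb R^3$. Take $P_i=I-2\Pi_i$, where $\Pi_i$ is the orthogonal projector on a real plane. Since $\det Y=-1$, there is a unit vector $v$ with $Yv=-v$. Then

$$\operatorname{tr}\big((I-P_i)^\top Y\big)\le4-4|\Pi_iv|^2,$$

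with equality for $Y=I-2vv^\top$. With suitable constants, the problem becomes

$$\max_{|v|=1}\ \min_i\ 4\big(\gamma_i-|\Pi_iv|^2\big).$$

Use the planes $\mathbb Ca$ with thresholds $\gamma_a$, and two coordinate planes spanning $\mathbb R^3$ with threshold $0$. Lemma 4.1 concludes the proof. □

*Remark 4.1.* Theorem 2.1 treats the squared modulus of the inner product, and Example 2.1 excludes its real part. We have not determined what happens for the modulus itself. Nor do we know whether, for $r\ge2$, the mixtures of product channels in Corollary 2.1 can be replaced by all local operations with classical communication.
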